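# Conditional Gradient Descent with a Rate Independent of the Quasar-Convexity Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khademi and Silveti-Falls proved that Adaptive Conditional Gradient Descent minimizes a smooth $\eta$-quasar-convex function over a compact convex set with error $O(1/(\eta^2N))$ after $N$ linear minimizations. We remove the factor $\eta^{-2}$. For $\eta<1$ and an objective that is smooth on the ambient Euclidean space, a deterministic backtracking method finds a feasible $\varepsilon$-minimizer with $O(1/\varepsilon)$ linear minimizations, uniformly in $\eta$, and $\widetilde O(1/(\eta\sqrt\varepsilon))$ first-order calls. The first count is optimal, and the second is optimal up to logarithms. In an arbitrary norm, and under a weaker form of quasar-convexity, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ linear minimizations over the feasible set suffice. Both methods evaluate gradients at infeasible points, and we prove that this is unavoidable. If smoothness, quasar-convexity or the queries are confined to the feasible set, every deterministic method needs $\Omega(1/(\eta^2\varepsilon))$ linear minimizations in high dimension.

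## 1 Introduction

### 1.1 Problem Context

Conditional Gradient methods access a constraint set only by minimizing linear functions over it. This operation is often the main cost, so we ask how its frequency must grow as the objective departs from convexity. Consider
$$\min_{x\in\mathcal C}f(x),\tag{P}$$
where $\mathcal C\subset\mathbb R^n$ is compact and convex with diameter $D>0$, and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. We are given a point $x^0\in\mathcal C$, a first-order oracle $y\mapsto(f(y),\nabla f(y))$, and a Linear Minimization Oracle (LMO)
$$\operatorname{lmo}_{\mathcal C}(g)\in\operatorname*{argmin}_{v\in\mathcal C}\langle g,v\rangle .$$

Let $f^\star$ be the optimal value and $h:=f-f^\star$. As in [1], $f$ is *$\eta$-quasar-convex*, with $\eta\in\,]0,1]$, if some solution $x^\star$ of (P) satisfies
$$\langle\nabla f(y),y-x^\star\rangle\ge\eta\,h(y)\qquad\text{for all }y\in\mathbb R^n.\tag{Q}$$
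We write (Q₊) for the weaker condition in which this inequality is required only where $h(y)\ge0$. Our upper bounds also assume
$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n.\tag{L}$$

The constrained quasar-convex theorem of Khademi and Silveti-Falls [1, Theorem 5] states that their method, ACGD, satisfies
$$h(x^N)\le\frac{2C}{N\eta^2+2C/h(x^0)},\tag{1}$$
where $C\ge LD^2$ also depends on $\max_{\mathcal C}\|\nabla f\|$. Their theorem needs smoothness only on $\mathcal C$, so (L) is a stronger hypothesis. We show in Section 5 that with smoothness on $\mathcal C$ alone, no deterministic method can improve the order $LD^2/(\eta^2N)$.

### 1.2 Related Work

Quasar-convexity was introduced by Hardt, Ma and Recht [2]. The Conditional Gradient method was analyzed for $\eta=1$ in [3]. For general $\eta$, Martínez-Rubio [4, Theorem 9] proved the bound $6LD^2/(\eta^2(N+1))$, and Nandhan, Khademi and Silveti-Falls [5] obtained $\max\{h(x^0),2LD^2/\eta^2\}/(N+1)$ for a boosted variant. To our knowledge, these are the best LMO bounds available for this class. Backtracking and auto-conditioned step-sizes are studied in [1, 6, 7].

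Acceleration is better understood when only first-order calls are counted. Hinder, Sidford and Sohoni [8] showed that deterministic unconstrained methods need $\Omega(\eta^{-1}\sqrt{LR^2/\varepsilon})$ such calls when $\|x^0-x^\star\|_2\le R$, and they matched this up to a logarithm. The upper bound was extended to constrained problems in [4], using projections. For convex objectives, Conditional Gradient Sliding [9] and its adaptive version [10] accelerate without projections.

We borrow several ideas.

- Replacing projections by Conditional Gradient steps is due to Lan and Zhou [9].
- Coupling a feasible variable to a second variable in a ball through a quadratic term comes from the nonsmooth convex method of Thekumparampil et al. [11]. Increasing penalties appear in [12].
- Our momentum update has the form used in [13]. The segment search follows [14] and the bisection of [8].
- The lower bounds use the simplex argument of [15, 16], resisting rotations as in [17], and the freedom to vary a star-convex function from ray to ray [18].

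**Contributions.** Put $Q:=LD^2/\varepsilon$. In the Euclidean norm, under (L) and (Q) with $\eta<1$, the costs of a feasible $\varepsilon$-minimizer compare as follows.

| | LMO calls | First-order calls |
|---|---|---|
| Best earlier projection-free bounds [1, 4, 5] | $O(Q/\eta^2)$ | $O(Q/\eta^2)$ |
| Theorem 1 and Corollary 1 | $O(Q)$ | $\widetilde O(\sqrt Q/\eta)$ |
| Deterministic lower bounds | $\Omega(Q)$ (Proposition 1) | $\Omega(\sqrt Q/\eta)$ [8] |

Theorem 2 gives an $\eta$-free LMO bound in every norm under (Q₊), at the price of a squared logarithm. Theorem 3 shows that $\eta^{-2}$ returns if smoothness, quasar-convexity or the queries are restricted to $\mathcal C$.

The upper bounds rest on one observation. The constant $\eta$ governs how fast the objective can be *decreased*, and this can be done while ignoring $\mathcal C$. Moving a point of low value into $\mathcal C$ only requires that the objective *not increase* by much. For that, the sign of the left side of (Q) suffices.

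### 1.3 Outline

Section 2 discusses the assumptions, and Section 3 provides two subroutines. Section 4 presents and analyzes the algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

### Notation and Conventions

The norm is Euclidean except in Section 4.3. We write $[a]_+:=\max\{a,0\}$. The algorithms receive a number $R\ge D$ and use the ball $\mathcal B:=\{y:\|y-x^0\|\le R\}$, which contains $\mathcal C$. The Euclidean projection $\Pi_{\mathcal B}$ is a rescaling and needs no oracle. The notation $\widetilde O$ hides logarithmic factors.

## 2 Preliminaries

Because (Q) is imposed on all of $\mathbb R^n$, it has the following consequence. The radial monotonicity used in the proof is known; see [8] and [19, Theorem 11].

**Lemma 1.** *If (Q) holds with $\eta<1$, then $h\ge0$ on $\mathbb R^n$. If $h\ge0$ on $\mathbb R^n$ and (L) holds, then*
$$h(x)\le2h(y)+L\|x-y\|^2\qquad\text{for all }x,y.\tag{2}$$

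*Proof.* Let $\varphi(t):=h(x^\star+t(y-x^\star))$. By (Q), $t\varphi'(t)\ge\eta\varphi(t)$, so $t^{-\eta}\varphi(t)$ is non-decreasing on $]0,1]$. It tends to $0$ as $t\downarrow0$, since $\varphi(t)=O(t)$. Hence $h(y)=\varphi(1)\ge0$.

For the second claim, $0\le h(y-\nabla f(y)/L)\le h(y)-\|\nabla f(y)\|^2/(2L)$. Therefore $\langle\nabla f(y),x-y\rangle\le h(y)+\frac L2\|x-y\|^2$, and the descent lemma gives (2). ∎

So whenever (1) has a factor $\eta^{-2}>1$, the point $x^\star$ also minimizes $f$ over $\mathbb R^n$. The constraint still matters, because other unconstrained minimizers may be infeasible, as in underdetermined regression. All the hard instances of Section 5 satisfy $h\ge0$. Condition (Q₊), in contrast, allows $\nabla f(x^\star)\ne0$ for every $\eta$.

## 3 Step Selection and Approximate Projection

The first subroutine chooses the momentum without using $L$ or $\eta$.

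**Lemma 2 (Segment Search).** *Let $\tau>0$, and suppose that $\varphi(s):=F(X+s(Z-X))$ has a $\Lambda$-Lipschitz derivative on $[0,1]$. With $O(\log(2+\Lambda/\tau))$ evaluations of $F$ and $\nabla F$, and without knowing $\Lambda$, one can find $W\in[X,Z]$ such that*
$$F(W)\le F(X),\qquad\langle\nabla F(W),Z-W\rangle\ge-\tau.$$

*Proof.* If $\varphi(1)\le\varphi(0)$, return $Z$. Otherwise bisect $[a,b]=[0,1]$, maintaining $\varphi(a)\le\varphi(0)<\varphi(b)$, until $\varphi'(a)\ge-\tau$. The invariant gives
$$0<\varphi(b)-\varphi(a)\le(b-a)\varphi'(a)+\tfrac\Lambda2(b-a)^2,$$
so the search has stopped once $\Lambda(b-a)\le2\tau$. Return $W=X+a(Z-X)$, for which $\langle\nabla F(W),Z-W\rangle=(1-a)\varphi'(a)\ge-\tau$. ∎

The second subroutine is the standard inner loop of sliding methods [9, 15].

**Lemma 3 (Approximate Projection).** *Given $c\in\mathbb R^n$ and an integer $m\ge1$, one can find with $2m$ LMO calls a point $p\in\mathcal C$ such that $\langle p-c,p-v\rangle\le5D^2/(2m)$ for all $v\in\mathcal C$.*

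*Proof.* Run the Conditional Gradient method with exact line search on $\frac12\|p-c\|^2$, starting at $x^0$. Let $r_i$ be the suboptimality of the $i$-th iterate and $g_i\ge r_i$ its Frank–Wolfe gap. Then
$$r_{i+1}\le r_i-tg_i+t^2D^2/2\qquad\text{for all }t\in[0,1].$$
The choice $t=2/(i+2)$ gives $r_i\le2D^2/(i+2)$ for $i\ge1$ by induction. Now take $t=1/m$ and sum over $m\le i<2m$. This yields $\min_{m\le i<2m}g_i\le r_m+D^2/(2m)\le5D^2/(2m)$. Return the iterate with the smallest gap. ∎

## 4 Algorithm and Convergence Analysis

### 4.1 Algorithm

The method keeps a point $y^k\in\mathcal B$, near which $f$ is evaluated, and a feasible point $x^k$. During the first $T$ iterations it only works on $f(y^k)$ and makes no LMO call. It then draws the two points together with a geometrically increasing penalty. Early projections carry little weight and can be crude, so the LMO costs form a geometric series.

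**Algorithm 1: Exterior Conditional Gradient Descent (ECGD)**

**Input:** $x^0\in\mathcal C$, $R\ge D$, integers $q\ge2$ and $T\ge1$, and any estimate $L_{-1}>0$.

**Initialization:** Set $y^0=z^0=u^0=x^0$ and
$$\kappa=\frac1q,\qquad S=T+\left\lceil\frac{2\ln q}{\ln(1+\kappa)}\right\rceil,\qquad\tau=\frac{\kappa R^2}{S},\qquad\omega_k=\begin{cases}0,&k<T,\\(1+\kappa)^{k-S},&T\le k\le S.\end{cases}$$

**General Steps:** For $k=0,\dots,S-1$, put $L_k\leftarrow L_{k-1}$, $X^k=(y^k,x^k)$ and $Z^k=(z^k,u^k)$.

- **(Step 1)** Apply Lemma 2 on $[X^k,Z^k]$ to
$$F_k(y,x):=\frac{f(y)}{2L_k}+\frac{\omega_k}{16}\|y-x\|^2,$$
and call the result $W^k=(\bar y^k,\bar x^k)$.
- **(Step 2)** Set $z^{k+1}=\Pi_{\mathcal B}\big(z^k-\kappa^{-1}\nabla_yF_k(W^k)\big)$ and $y^{k+1}=\bar y^k+\kappa(z^{k+1}-z^k)$.
- **(Step 3)** If
$$f(y^{k+1})>f(\bar y^k)+\langle\nabla f(\bar y^k),y^{k+1}-\bar y^k\rangle+\tfrac{L_k}2\|y^{k+1}-\bar y^k\|^2,$$
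double $L_k$ and return to Step 1.
- **(Step 4)** If $k<T$, set $u^{k+1}=u^k$. Otherwise obtain $u^{k+1}$ from Lemma 3 with
$$c=u^k+\frac{\bar y^k-\bar x^k}{8\kappa},\qquad m=m_k:=\lceil q\sqrt{\omega_k}\,\rceil.$$
- **(Step 5)** Set $x^{k+1}=\bar x^k+\kappa(u^{k+1}-u^k)$.

**Output:** $x^S$.

From now on, all symbols refer to the values accepted in Step 3. Doubling occurs only while $L_k<L$, so
$$L_{k-1}\le L_k\le\bar L:=\max\{L_{-1},2L\}.$$

**Lemma 4.** *All the points $X^k$, $Z^k$ and $W^k$ lie in $\mathcal B\times\mathcal C$.*

*Proof.* This is clear for $Z^k$. We show by induction that $X^k=(1-\kappa)P^k+\kappa Z^k$ for some $P^k\in\mathcal B\times\mathcal C$, starting from $P^0=X^0$. If $W^k=X^k+s(Z^k-X^k)$, put $P^{k+1}:=(1-s)P^k+sZ^k$. Then $W^k=(1-\kappa)P^{k+1}+\kappa Z^k$, and hence $X^{k+1}=(1-\kappa)P^{k+1}+\kappa Z^{k+1}$. ∎

### 4.2 Euclidean Problems

Assume (L) throughout this subsection. Write
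$$e^k:=y^k-x^k,\qquad X^\star:=(x^\star,x^\star),\qquad\|(a,b)\|_k^2:=\|a\|^2+\omega_k\|b\|^2,\qquad\delta_k:=\tfrac52\kappa^3D^2\sqrt{\omega_k}.$$
We first bound the effect of one iteration.

**Lemma 5.** *For $0\le k<S$,*
$$\begin{aligned}&\frac{h(y^{k+1})}{2L_k}+\frac{(1+\kappa)\omega_k}{16}\|e^{k+1}\|^2+\frac{\kappa^2}2\|Z^{k+1}-X^\star\|_k^2\\&\quad\le\frac{h(y^k)}{2L_k}+\frac{\omega_k}{16}\|e^k\|^2+\frac{\kappa^2}2\|Z^k-X^\star\|_k^2-\frac\kappa{2L_k}\langle\nabla f(\bar y^k),\bar y^k-x^\star\rangle+\kappa\tau+\delta_k.\end{aligned}\tag{3}$$
*Moreover, $f(y^{k+1})\le f(\bar y^k)$ for $k<T$.*

*Proof.* Put $\Delta z=z^{k+1}-z^k$, $\Delta u=u^{k+1}-u^k$, $\bar e=\bar y^k-\bar x^k$ and $g=(g_y,g_x)=\nabla F_k(W^k)$. Thus
$$g_y=\frac{\nabla f(\bar y^k)}{2L_k}+\frac{\omega_k}8\bar e,\qquad g_x=-\frac{\omega_k}8\bar e.$$
The projection in Step 2 and the guarantee of Lemma 3, multiplied by $\kappa^2\omega_k$, give
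$$\langle\kappa g_y+\kappa^2\Delta z,\,z^{k+1}-v\rangle\le0\quad(v\in\mathcal B),\qquad\langle\kappa g_x+\kappa^2\omega_k\Delta u,\,u^{k+1}-x^\star\rangle\le\delta_k.\tag{4}$$
The second inequality is trivial for $k<T$. Adding the two with $v=x^\star$, we get
$$\kappa\langle g,Z^{k+1}-X^\star\rangle\le\frac{\kappa^2}2\Big(\|Z^k-X^\star\|_k^2-\|Z^{k+1}-X^\star\|_k^2-\|Z^{k+1}-Z^k\|_k^2\Big)+\delta_k.\tag{5}$$

Since $X^{k+1}=W^k+\kappa(Z^{k+1}-Z^k)$, Step 3 implies
$$F_k(X^{k+1})\le F_k(W^k)+\kappa\langle g,Z^{k+1}-Z^k\rangle+\frac{\kappa^2}4\|\Delta z\|^2+\frac{\kappa^2\omega_k}{16}\|\Delta z-\Delta u\|^2.\tag{6}$$
From $e^{k+1}=\bar e+\kappa(\Delta z-\Delta u)$ and $\kappa\le1/2$, we also have
$$\frac{\kappa\omega_k}{16}\|e^{k+1}\|^2\le\frac{\kappa\omega_k}8\|\bar e\|^2+\frac{\kappa^2\omega_k}{16}\|\Delta z-\Delta u\|^2.\tag{7}$$
Finally, Lemma 2 gives $F_k(W^k)\le F_k(X^k)$ and
$$\begin{aligned}\kappa\langle g,X^\star-Z^k\rangle&\le-\kappa\langle g,W^k-X^\star\rangle+\kappa\tau\\&=-\frac\kappa{2L_k}\langle\nabla f(\bar y^k),\bar y^k-x^\star\rangle-\frac{\kappa\omega_k}8\|\bar e\|^2+\kappa\tau.\end{aligned}\tag{8}$$

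Add (5)–(8). The terms in $\|\bar e\|^2$ cancel. As $\omega_k\le1$, the quadratic terms in $\Delta z,\Delta u$ from (6) and (7) sum to at most
$$\frac{\kappa^2}4\|\Delta z\|^2+\frac{\kappa^2\omega_k}4\big(\|\Delta z\|^2+\|\Delta u\|^2\big)\le\frac{\kappa^2}2\|Z^{k+1}-Z^k\|_k^2.$$
This proves (3).

For $k<T$, take $v=z^k$ in (4) to get $\kappa\langle g_y,\Delta z\rangle\le-\kappa^2\|\Delta z\|^2$. Then (6), with $\omega_k=0$, proves the last claim. ∎

The next lemma is the only place where the size of $\eta$ matters. It concerns iterations that make no LMO call.

**Lemma 6.** *Assume (Q₊) and put $\rho:=(1+\eta/q)^{-T}$. Then*
$$h(y^T)+\kappa^2L_{T-1}\|z^T-x^\star\|^2\le\rho\,h(x^0)+2L_{T-1}\big(2\kappa^2R^2+T\kappa\tau\big).$$

*Proof.* Define
$$E_k:=h(y^k)+\kappa^2L_{k-1}\big(\|z^k-x^\star\|^2-4R^2\big).$$
The bracket is non-positive. Hence $E_k\le h(y^k)$, and replacing $L_{k-1}$ by $L_k$ does not increase $E_k$. For $k<T$, multiplying (3) by $2L_k$ therefore gives
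$$E_{k+1}\le E_k-\kappa\langle\nabla f(\bar y^k),\bar y^k-x^\star\rangle+2L_k\kappa\tau.$$
If $E_{k+1}>0$, then $h(\bar y^k)\ge h(y^{k+1})\ge E_{k+1}>0$. In that case (Q₊) bounds the inner product below by $\eta E_{k+1}$. So in all cases
$$(1+\kappa\eta)[E_{k+1}]_+\le[E_k]_++2L_k\kappa\tau.$$
Iterating gives $E_T\le\rho\,h(x^0)+2L_{T-1}T\kappa\tau$, which is the claim. ∎

**Theorem 1 (Euclidean Quasar-convex Convergence Rate).** *Assume (L) and (Q). If $\eta=1$, assume also that $h\ge0$ on $\mathbb R^n$. Then ECGD makes at most $9q^2$ LMO calls and returns $x^S\in\mathcal C$ with*
$$f(x^S)-f^\star\le\frac{74\bar LR^2}{q^2}+\frac{4\bar L}{L_{-1}}\Big(1+\frac\eta q\Big)^{-T}h(x^0).$$
*It performs $S=T+O(q\log q)$ iterations and makes $O\big((S+\log(\bar L/L_{-1}))\log(qS\bar L/L_{-1})\big)$ first-order calls.*

*Proof.* **Oracle calls.** The definition of $S$ gives $\kappa^2/(1+\kappa)<\omega_T\le\kappa^2$. Thus $q\sqrt{\omega_k}\ge1/2$ and $m_k\le2q\sqrt{\omega_k}$ for $k\ge T$. Also,
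$$\sum_{k=T}^{S-1}\sqrt{\omega_k}\le\frac1{\sqrt{1+\kappa}-1}=q\big(\sqrt{1+\kappa}+1\big)\le\frac{9q}4.$$
It follows that $\sum_{k=T}^{S-1}2m_k\le9q^2$ and $\sum_{k=T}^{S-1}\delta_k\le\frac{45}8\kappa^2D^2$.

Step 1 is executed at most $S+\log_2(\bar L/L_{-1})$ times, each time with $\Lambda\le2R^2(1+L/L_{-1})$. Lemma 2 then gives the first-order count.

**Error.** By Lemma 1, $h\ge0$ on $\mathbb R^n$. For $T\le k\le S$, define
$$\Phi_k:=\frac{h(y^k)}{2L_{k-1}}+\frac{\omega_k}{16}\|e^k\|^2+\frac{\kappa^2}2\Big(\|z^k-x^\star\|^2+\omega_k\big(\|u^k-x^\star\|^2-D^2\big)\Big).$$
We have $x^T=x^0$, so $\|e^T\|\le R$. Lemma 6 and $\omega_T\le\kappa^2$ give
$$\Phi_T\le\frac{\rho\,h(x^0)}{2L_{-1}}+\Big(2+\frac1{16}\Big)\kappa^2R^2+T\kappa\tau.$$

Now let $T\le k<S$. The inner product in (3) is non-negative by (Q). We also have $h(y^k)/L_k\le h(y^k)/L_{k-1}$, $\omega_{k+1}=(1+\kappa)\omega_k$ and $\|u^{k+1}-x^\star\|^2-D^2\le0$. Hence (3) implies
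$$\Phi_{k+1}\le\Phi_k+\kappa\tau+\delta_k.$$
Sum these inequalities, using $S\kappa\tau=\kappa^2R^2$ and $\omega_S=1$:
$$\frac{h(y^S)}{2\bar L}+\frac{\|e^S\|^2}{16}\le\Phi_S+\frac{\kappa^2D^2}2\le\frac{\rho\,h(x^0)}{2L_{-1}}+\frac{147}{16}\kappa^2R^2.$$
By (2) and $\bar L\ge2L$, the value $h(x^S)$ is at most $8\bar L$ times the left side. Feasibility is Lemma 4. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let $Q=LD^2/\varepsilon\ge2$. A feasible $\varepsilon$-minimizer can be found with $O(Q)$ LMO calls and $O\big(\eta^{-1}\sqrt Q\,\log Q\,\log(Q/\eta)\big)$ first-order calls. The implied constants are absolute.*

*Proof.* Take $R=D$, $L_{-1}=L$, $q=\lceil\sqrt{152Q}\,\rceil$ and $T=\lceil5q\ln q/(2\eta)\rceil$. Since $\ln(1+a)\ge4a/5$ on $[0,1/2]$, we have $\rho\le q^{-2}$. Since $\nabla f(x^\star)=0$, we have $h(x^0)\le LD^2/2$. Theorem 1 now gives $h(x^S)\le152LD^2/q^2\le\varepsilon$. ∎

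**Remark 1.** The value of $\eta$ was used only to choose $T$. Given $N\ge36$, one may instead take $q=\lfloor\sqrt N/3\rfloor$ and $T=N$. Suppose $R$ and $L_{-1}$ are within constant factors of $D$ and $L$. Then $O(N)$ iterations and at most $N$ LMO calls give the error
$$O\Big(LD^2\big(N^{-1}+e^{-2\eta\sqrt N}\big)\Big).$$
This is never of larger order than $LD^2/(\eta^2N)$. It is $O(LD^2/N)$ as soon as $2\eta\sqrt N\ge\ln N$.

**Remark 2.** The only case of (Q) not covered by Theorem 1 has $\eta=1$, where the classical bound is already $O(Q)$ [3, 4]. Together with Proposition 1, this shows that the deterministic LMO complexity under (L) and (Q) is $\Theta(Q)$ for every $\eta\in\,]0,1]$. The first-order lower bound of [8] applies to (P) by taking $\mathcal C$ to be a fixed ball around $x^0$, whose LMO reveals nothing about $f$.

### 4.3 General Norms and Active Constraints

Now let $\|\cdot\|$ be any norm, and assume only (L) and (Q₊). We start the classical method from a possibly infeasible point $y^0\in\mathcal B$ and remove the weight of that point at the end. For $N\ge3$, put $t:=(\ln N)/N$ and $\alpha:=(1-t)^N$, and define
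$$v^k=\operatorname{lmo}_{\mathcal C}(\nabla f(y^k)),\qquad y^{k+1}=(1-t)y^k+tv^k\quad(0\le k<N),\qquad\hat x=\frac{y^N-\alpha y^0}{1-\alpha}.\tag{9}$$
The output $\hat x$ is a convex combination of $v^0,\dots,v^{N-1}$, so it is feasible.

**Theorem 2 (Convergence Rate in an Arbitrary Norm).** *Assume (L) and (Q₊), and let $G:=\|\nabla f(x^\star)\|_*$. Then (9) makes $N$ LMO calls and*
$$f(\hat x)-f^\star\le\frac32[h(y^0)]_++\frac{12LR^2\ln^2N+3GR}N.$$

*Proof.* All the points lie in $\mathcal B$, whose diameter is $\Delta:=2R$. Note that $t\le1/2$. We claim that
$$h(y^{k+1})\le[h(y^k)]_++Lt^2\Delta^2.\tag{10}$$

**Case one: $h(y^k)\ge0$.** Here $\langle\nabla f(y^k),v^k-y^k\rangle\le\langle\nabla f(y^k),x^\star-y^k\rangle\le0$, and the descent lemma gives (10).

**Case two: $h(y^k)<0$.** We may assume $h(y^{k+1})>0$. Choose $s\in\,]0,t[$ such that $w=y^k+s(v^k-y^k)$ satisfies $h(w)=0$. By (Q₊) at $w$ and the definition of $v^k$,
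$$\langle\nabla f(w),v^k-w\rangle\le\langle\nabla f(w),v^k-x^\star\rangle\le\langle\nabla f(w)-\nabla f(y^k),v^k-x^\star\rangle\le Ls\Delta^2.$$
We have $y^{k+1}-w=\frac{t-s}{1-s}(v^k-w)=(t-s)(v^k-y^k)$. The descent lemma at $w$ therefore gives
$$h(y^{k+1})\le L\Delta^2\Big(2s(t-s)+\tfrac12(t-s)^2\Big)\le Lt^2\Delta^2.$$

Iterating (10) yields $h(y^N)\le[h(y^0)]_++L\Delta^2(\ln^2N)/N$. Apply the descent lemma at $y^N=(1-\alpha)\hat x+\alpha y^0$ to both $\hat x$ and $y^0$, and average:
$$(1-\alpha)h(\hat x)+\alpha h(y^0)\le h(y^N)+\alpha L\Delta^2/2.$$
Smoothness at $x^\star$ gives $-h(y^0)\le G\Delta+L\Delta^2/2$. The result follows from $\alpha\le1/N\le1/3$ and $\ln N\ge1$. ∎

**Remark 3.** A point $y^0\in\mathcal B$ with $h(y^0)\le\varepsilon$ can be found without accessing $\mathcal C$. In the Euclidean norm, use Lemma 6. In a general norm, run the short-step Conditional Gradient method over $\mathcal B$. That method is monotone, and while $h(y)\ge\varepsilon$ it satisfies
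$$h(y^+)\le(1-s\eta)h(y)+2Ls^2R^2\le(1-s\eta/2)\,h(y),\qquad s:=\min\{1,\eta\varepsilon/(4LR^2)\}.$$
It uses linear minimization over the known ambient ball, which is not counted as a call to $\operatorname{lmo}_{\mathcal C}$.

**Remark 4.** If $L$ is known, one more LMO call removes $G$. The point $v=\operatorname{lmo}_{\mathcal C}(\nabla f(x^0))$ satisfies $0\le h(v)\le LD^2$, by smoothness at $x^0$. If $f(y^0)<f(v)-2LR^2$, bisect $[y^0,v]$ and replace $y^0$ by a point with value in $[f(v)-2LR^2,\,f(v)-LR^2]$. This does not increase $[h(y^0)]_+$, and it ensures $-h(y^0)\le L\Delta^2/2$. The proof then applies with $G$ replaced by $0$. With $R=D$, we conclude that $O(Q\log^2Q)$ LMO calls suffice in every norm.

## 5 Lower Bounds

A deterministic method knows $L$, $D$, $\eta$ and $x^0$. It chooses its queries and its output $\hat x$ as arbitrary functions of the earlier answers, with no span condition. In all the instances below, the LMO returns the first minimizer in a fixed list of points generating $\mathcal C$.

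We first adapt the classical simplex bound [15, 16] to this model.

**Proposition 1.** *Let $n\ge3N+3$. For every deterministic method making at most $N$ LMO calls, there is an instance of diameter at most $D$, with $f$ convex, (L) valid and $h\ge0$ on $\mathbb R^n$, on which $\hat x\notin\mathcal C$ or $h(\hat x)\ge LD^2/(4(N+1))$.*

*Proof.* Fix a subspace $V$ of dimension $2N+1$ and let $f(x)=\frac L2\|\Pi_Vx\|^2$. All the vectors $b_t$ and $x^\star$ below have length $D/\sqrt2$.

Start at $b_0\in V$. At the $t$-th LMO call, choose $b_t\in V$ orthogonal to $b_0,\dots,b_{t-1}$ and to all LMO queries so far. Return the first minimizer among $b_0,\dots,b_t$. At the end, choose $x^\star\in V^\perp$ orthogonal to all LMO queries and to $\hat x$. Let $\mathcal C$ be the convex hull of the $b_t$ and $x^\star$.

The $t$-th answer is valid, because the $t$-th query is orthogonal to $b_t$ and to all later points. Also $f(x^\star)=0$. If $\hat x\in\mathcal C$, then $\hat x$ is a convex combination of at most $N+1$ vectors $b_t$. Hence $\|\Pi_V\hat x\|^2\ge D^2/(2(N+1))$. ∎

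**Theorem 3 (Necessity of Exterior Information).** *There is an absolute constant $c>0$ with the following property. Let $L,D>0$, $\eta\in\,]0,1]$ and $N,M\ge1$, and let $n$ be large enough in terms of $\eta,N,M$. Consider a deterministic method making at most $N$ LMO calls and $M$ first-order calls, in any one of these settings:*

1. *(L) holds, but the inequality in (Q) is required only on $\mathcal C$.*
2. *(Q) holds, but the inequality in (L) is required only on $\mathcal C$.*
3. *(L) and (Q) hold, but the method makes first-order queries only in $\mathcal C$.*

*Then there is an instance of diameter at most $D$ on which $\hat x\notin\mathcal C$ or*
$$f(\hat x)-f^\star\ge c\,LD^2\min\Big\{1,\frac1{\eta^2N}\Big\}.$$

Setting 2 is that of [1]. The hard set consists of about $1/\eta$ groups of vertices, which must be uncovered one group after another.

*Proof.* Put $\eta_0:=10^{-5}/2$. For $\eta>\eta_0$, Proposition 1 suffices. Otherwise set
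$$m:=2\lfloor\eta_0/\eta\rfloor\in[\eta_0/\eta,\,10^{-5}/\eta],\qquad K:=\lceil2(N+1)/m\rceil.$$
We build an instance with smoothness constant $3$ and rescale it at the end.

**Step 1: The instance.** Let $E=\mathbb R^{K+1}$ have orthonormal basis $e,b_1,\dots,b_K$, and put $c_l:=0.9\,e+2\sqrt K\,b_l$. In $H:=E^m\times\mathbb R$, define for $1\le i\le m$ and $1\le l\le K$
$$a_{(i-1)K+l}:=(\underbrace{e,\dots,e}_{i-1},c_l,0,\dots,0;\,0),\qquad a_\star:=(e,\dots,e;\,1).$$

Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\min\{r,[0.9-r]_+\}$. Then $0\le\chi(r)\le\min\{r^2/2,\,0.2025\}$, and $\chi(r)=0.2025$ for $r\ge0.9$. Put
$$\psi(w):=\chi(\|w-e\|)+\tfrac12[\|w\|-1]_+^2,\qquad\Psi(w_1,\dots,w_m;s):=\sum_{i=1}^m\psi(w_i).$$
The first summand of $\psi$ is $1$-smooth, since $|\chi''|\le1$ almost everywhere and $0\le\chi'(r)/r\le1$. The second is half the squared distance to the unit ball, so it is $1$-smooth too.

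For a linear isometry $U:H\to\mathbb R^n$, chosen in Step 4, define
$$\mathcal C:=U\operatorname{conv}\{a_1,\dots,a_{mK},a_\star\},\qquad x^0:=Ua_1,\qquad x^\star:=Ua_\star,$$
$$f_0(y):=\Psi(U^\top y),\qquad f_1(y):=f_0(y)+\tfrac12\operatorname{dist}(y,\mathcal C)^2.$$
Both functions are non-negative, $3$-smooth, and zero at $x^\star$. Their values and gradients agree on $\mathcal C$.

**Step 2: The function $f_1$ satisfies (Q).** For $w\in E$, write $r=\|w-e\|$, $d=[\|w\|-1]_+$ and $\xi=\langle w,e\rangle$. Since $\xi\le\|w\|$,
$$\Gamma(w):=\langle\nabla\psi(w),w-e\rangle\ge r\chi'(r)+d^2\ge0,\qquad\psi(w)\le0.2025+\Gamma(w)/2.$$

If $r\le0.8$, then $\chi'(r)\ge r/8$, so $\Gamma\ge r^2/8+d^2\ge\psi/4$. If $r>0.8$ and $\xi\ge0.79$, then $\|w\|^2=r^2+2\xi-1>1.21$, so $d>0.1$ and $\psi\le21d^2$. Using also $r\ge1-\xi$, we obtain
$$\xi\ge0.79\ \Rightarrow\ \psi\le21\,\Gamma,\qquad\qquad0.79\le\xi\le0.995\ \Rightarrow\ \Gamma\ge\frac1{320000}.\tag{11}$$

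For $y\in\mathbb R^n$, let $w_i$ be the blocks of $U^\top y$ and put $\xi_i:=\langle w_i,e\rangle$. Suppose first that $y\in\mathcal C$. Let $p_i$ be the total weight in $y$ of $a_{(i-1)K+1},\dots,a_{iK}$, and let $P_i:=p_1+\dots+p_i$, with $P_0=0$. Then
$$1-\xi_i=P_{i-1}+p_i/10.$$
If $P_m<0.1$, every $\xi_i$ exceeds $0.9$. Otherwise the first $i$ with $P_i\ge0.1$ has $\xi_i\in[0.8,0.99]$. Consequently, whenever $\operatorname{dist}(y,\mathcal C)\le0.005$, either all $\xi_i\ge0.79$ or some $\xi_i\in[0.79,0.995]$.

For arbitrary $y$, put $\Sigma:=\sum_i\Gamma(w_i)+\operatorname{dist}(y,\mathcal C)^2$. The projection inequality for $\mathcal C$ gives $\langle\nabla f_1(y),y-x^\star\rangle\ge\Sigma$.

If all $\xi_i\ge0.79$, then $f_1(y)\le21\Sigma$ by (11). If not, then either some $\xi_i\in[0.79,0.995]$ or $\operatorname{dist}(y,\mathcal C)>0.005$. Both possibilities give $\Sigma\ge1/320000$, and so
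$$f_1(y)\le0.2025\,m+\Sigma/2\le(64800\,m+1/2)\,\Sigma.$$
In every case $f_1(y)\le10^5m\,\Sigma\le\Sigma/\eta$. Thus $f_1$ satisfies (Q), and $f_0$ satisfies the same inequality on $\mathcal C$.

**Step 3: Each LMO call reveals at most one vertex.** For $t=(i-1)K+l$ with $1\le l\le K$, put $E_l:=\operatorname{span}(c_1,\dots,c_l)$ and
$$V_t:=E^{i-1}\times E_l\times\{0\}^{m-i}\times\{0\}.$$
These subspaces increase with $t$, and $a_1,\dots,a_t\in V_t$. We claim:

- **(a)** If $w\in V_t$, then $\nabla\Psi(w)\in V_t$ and $\Psi(w)\ge0.2025\,(m-i)$.
- **(b)** If $t<mK$ and $g\in V_t$, then one of $a_1,\dots,a_{t+1}$ minimizes $\langle g,\cdot\rangle$ over $\{a_1,\dots,a_{mK},a_\star\}$.

Let $\bar c$ be the mean of $c_1,\dots,c_l$. The projection of $e$ onto $E_l$ is $\mu\bar c$, where
$$\mu=\frac{0.9}{0.81+4K/l}\in\,]0,1[.$$
Hence $\operatorname{dist}(e,E_l)^2=1-0.9\mu\ge1-0.81/4.81>0.81$. For $w\in E_l$, the gradient $\nabla\psi(w)$ is therefore a multiple of $w$. Together with $\psi(0)=0.2025$, this proves (a).

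For (b), it suffices to compare projections onto $V_t$. If $l=K$, all later points, including $a_\star$, have the same projection as $a_{t+1}$.

If $l<K$, the remaining points of group $i$, including $a_{t+1}$, project to $(e,\dots,e,0.9\mu\bar c,0,\dots)$. The points of later groups and $a_\star$ project to $(e,\dots,e,\mu\bar c,0,\dots)$. Since $0.9\mu\le\mu\le1$, the latter point is a convex combination of the former and of the mean of $a_{t-l+1},\dots,a_t$. This proves (b).

**Step 4: Choice of $U$.** Let $n\ge\dim H+N+M+1$. Initially define $U$ on $V_1$ only. Suppose it is currently defined on $V_t$, and call this restriction $U_t$.

- Answer a first-order query $y$ with $\Psi(U_t^\top y)$ and $U_t\nabla\Psi(U_t^\top y)$. This is well defined by (a).
- At an LMO query $g$, extend $U$ isometrically to $V_{t+1}$, choosing the new directions orthogonal to all queries so far, including $g$. Return the first minimizer of $\langle g,\cdot\rangle$ among $Ua_1,\dots,Ua_{t+1}$.

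At the end, extend $U$ to $H$, choosing the new directions orthogonal to all queries and to $\hat x$. Every query $y$ made at stage $t$ then satisfies $U^\top y=U_t^\top y\in V_t$. By (a) and (b), all the answers are correct for $(f_0,\mathcal C)$.

Moreover, $U^\top\hat x\in V_t$ for some $t\le N+1\le mK/2$. As $m$ is even, (a) gives
$$f_0(\hat x)\ge0.2025\,m/2\ge m/10.\tag{12}$$

**Step 5: The three settings.** In setting 1, take $f=f_0$.

In setting 3, take $f=f_1$. On this instance the method queries only points of $\mathcal C$, where $f_0$ and $f_1$ give the same answers. By induction its run is unchanged, and (12) applies.

In setting 2, modify Step 4 as follows. At stage $t$, answer $(0,0)$ to every first-order query outside $\operatorname{conv}\{Ua_1,\dots,Ua_t\}$. Let $Y$ be the finite set of these queries. Inequality (12) still holds, and it remains to find a function consistent with the modified answers.

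No $y\in Y$ lies in $\mathcal C$. Indeed, if $y\in\mathcal C$ is queried at stage $t$, then $U^\top y\in V_t$. Each later vertex, including $a_\star$, has a coordinate of its own that vanishes on $V_t$. Its weight in $y$ is therefore zero, so $y\notin Y$.

No $y\in Y$ lies in the closed cone $\mathcal T:=x^\star+\mathbb R_+(\mathcal C-x^\star)$ either. A point of $\mathcal T$ has the form $x^\star+\lambda(p-x^\star)$ with $\lambda\ge0$ and $p\in\operatorname{conv}\{Ua_1,\dots,Ua_{mK}\}$. The last coordinate of $U^\top y$ is zero, which would force $\lambda=1$ and $y=p\in\mathcal C$.

We can therefore choose a smooth function $\theta:\mathbb R^n\setminus\{x^\star\}\to[0,1]$ that is constant on rays from $x^\star$, equals $1$ near $\mathcal T\setminus\{x^\star\}$, and equals $0$ near $Y$. Take $f:=\theta f_1$, with $f(x^\star):=0$.

This function is continuously differentiable at $x^\star$. Indeed, with $r=\|y-x^\star\|$, we have $f_1=O(r^2)$, $\nabla f_1=O(r)$ and $\nabla\theta=O(1/r)$. It satisfies (Q), because $\langle\nabla\theta(y),y-x^\star\rangle=0$. It agrees with $f_0$ to first order on $\mathcal C$ and vanishes near $Y$. So it is $3$-smooth on $\mathcal C$ and reproduces all the answers.

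**Step 6: Scaling.** Every generating point has squared norm at most $m+4K$, and $K\le4N/m+1$. Hence
$$\operatorname{diam}(\mathcal C)^2\le4(m+4K)\le D_0^2:=12m+64N/m.$$
With $\lambda:=D/D_0$, which is fixed in advance, carry out the construction for $\lambda\mathcal C$ and $\frac L3\lambda^2f(\cdot/\lambda)$. By (12), a feasible output has error at least
$$\frac{LD^2m}{30D_0^2}=\frac{LD^2}{360+1920N/m^2}.$$
Since $m\ge\eta_0/\eta$, the theorem follows. ∎

## 6 Conclusion

For Euclidean quasar-convex problems, the dimension-free deterministic LMO complexity is $\Theta(LD^2/\varepsilon)$ when the objective is smooth, quasar-convex and available outside the feasible set. It is $\Theta(LD^2/(\eta^2\varepsilon))$ when any one of these three properties is confined to that set. For $\eta<1$, ECGD attains the smaller bound with a nearly optimal number of first-order calls. Like ACGD, it estimates $L$ by backtracking. Unlike ACGD, it needs an upper bound on $D$ and an iteration budget fixed in advance.

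It remains open whether the squared logarithm in Theorem 2 is necessary, and whether Theorem 3 extends to randomized methods. The results are theoretical, and the algorithms have not been tested numerically.
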